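# MAXIMAL INEQUALITIES AND STRONG REPRESENTATIONS FOR THE LEAST ABSOLUTE DEVIATION REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the least absolute deviation estimator and its Bahadur-Kiefer remainder simultaneously over all sample sizes $n\ge m$, with constants that do not depend on the design. The dimension is fixed, the regressors are nonrandom, and the errors are i.i.d. with a continuous distribution function that is regular at the median. If the errors have a moment of some positive order, a Kolmogorov type condition on the leverages suffices for the strong Bahadur-Kiefer representation and the law of the iterated logarithm of a linear contrast. In dimension two or more, this moment is necessary for these conclusions to hold for all such designs. In these dimensions, strong consistency holds for every design whose smallest eigenvalue diverges if and only if the error $U$ satisfies $\sup_y y\,\mathrm P\{|U|>y\}<\infty$.

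*Key words and phrases:* Least absolute deviation, Bahadur-Kiefer representation, maximal inequality, law of the iterated logarithm, strong consistency.

## 1. Introduction

Let

$$Y_j=x_j'\beta+U_j,\qquad j\ge1,\tag{1.1}$$

where $p$ is fixed, the vectors $x_j\in\mathbb R^p$ are nonrandom, and $U,U_1,U_2,\dots$ are i.i.d. with distribution function $F$. We assume that $F$ is continuous and that $F(s)=2^{-1}+fs+O(s^2)$ as $s\to0$, with $f>0$. A least absolute deviation (LAD) estimator $\hat\beta_n$ is any measurable minimizer of $\sum_{j\le n}|Y_j-x_j'b|$. Put

$$V_n=\Big(\sum_{j=1}^nx_jx_j'\Big)^{1/2},\qquad d_n=\max_{j\le n}|V_n^{-1}x_j|,\qquad \bar d_m=\sup_{n\ge m}d_n .$$

We fix a nonzero $u\in\mathbb R^p$ and write $\sigma_n=|V_n^{-1}u|$. The Bahadur-Kiefer remainder is

$$R_n=2f(\hat\beta_n-\beta)-V_n^{-2}\sum_{j=1}^n\operatorname{sign}(U_j)x_j .\tag{1.2}$$

The convergence $V_nR_n\to0$ in probability requires no design condition beyond $d_n\to0$ (Pollard (1991)). The almost sure theory has required much more.

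Koenker and Portnoy (1987) and He and Shao (1996) assume that $n^{-1}V_n^2$ has a nonsingular limit. Babu (1989) allows general designs and obtains $|V_nR_n|=O(d_n^{1/2}(\log n)^{3/4})$; see also Rao and Zhao (1992). Arcones (1998), who sought minimal conditions, identified the scale $a_n^{-1}=(\sum_{j\le n}|V_n^{-1}x_j|^3)^{1/2}$ and proved two strong theorems. The first assumes $d_n^2\log n\to0$ and carries powers of $\log n$. The second gives the exact order $a_n^{-1}(\log\log n)^{3/4}$, but it uses blocking and needs, among other things, that $V_nV_m^{-1}$ be near the identity when $m/n$ is near one.

Even for strong consistency, the usual condition is $d_n^2=O(1/\log n)$ (Chen *et al.* (1992)), although $V_n^{-1}\to0$ suffices for weak consistency (Zhao *et al.* (1993)). For least squares with finite error variance, $V_n^{-1}\to0$ gives strong consistency (Lai *et al.* (1979)), and Lai and Wei (1982) obtained a law of the iterated logarithm (LIL) for each coefficient. Chen *et al.* (1999) treat smooth quasi-likelihood equations with bounded regressors.

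The obstacle for the LAD estimator is the following. Blocking starts a new block whenever $V_n$ doubles in some direction, and this can happen arbitrarily often while $\sigma_n$ hardly moves. Large deviations in the fast directions are then certain to occur. Since the estimator is not linear, they can be transmitted to $u'\hat\beta_n$.

We replace blocking by maximal inequalities. Suppose that $E|U|^\delta<\infty$ for some $\delta>0$. We show that, for every design, every $m$ and $1\le t\le\bar d_m^{-2}$,

$$\mathrm P\Big\{\sup_{n\ge m}|u'R_n|>K\sigma_m\bar d_m^{1/2}t^{3/4}\Big\}\le Ke^{-t},\tag{1.3}$$

where $K$ depends only on $p$ and $F$. If $d_n\to0$ and $d_n^2\log\log\sigma_n^{-2}\to0$, we deduce that, with $\tau_n=\sigma_n\bar d_n^{1/2}$,

$$u'R_n=O\big(\tau_n(\log\log\tau_n^{-1})^{3/4}\big),\qquad \limsup_{n\to\infty}\frac{\pm2f\,u'(\hat\beta_n-\beta)}{(2\sigma_n^2\log\log\sigma_n^{-2})^{1/2}}=1\qquad\text{a.s.}\tag{1.4}$$

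Nothing is assumed about the relative growth of the eigenvalues of $V_n$. Under the same moment condition and $d_n\to0$ alone, we obtain confidence intervals that are asymptotically valid at all times $n\ge m$. Sequential intervals in the sense of Chow and Robbins (1965) were one of the motivations in Arcones (1998).

A moment condition may look out of place for a robust estimator, but for $p\ge2$ it cannot be avoided. We determine two exact thresholds:

* The estimator is strongly consistent for all designs with $d_n\to0$ if and only if $E|U|^\delta<\infty$ for some $\delta>0$. The same condition is necessary for (1.4) to hold for all the designs considered there.
* It is strongly consistent for all designs with $V_n^{-1}\to0$ if and only if $\sup_y y\,\mathrm P\{|U|>y\}<\infty$. Thus Cauchy errors are admissible, and symmetric stable errors of smaller index are not.

Our bound for the remainder is in terms of $\bar d_n^{1/2}$. We do not recover the finer scale $a_n^{-1}$, or the exact constant for the remainder, that Arcones (1998) obtains for regular designs.

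We use convexity as in Pollard (1991), standard inequalities for empirical processes, and the Brownian covariance structure of least squares contrasts (Anderson and Taylor (1976)). An induction on the dimension appears in the linear theory of Lai *et al.* (1979). The new step is the deterministic Lemma 2.3, which needs no linearity. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $F$ and may change between occurrences.

## 2. A maximal inequality for LAD regression estimators

The first two conditions below are in force throughout the paper.

(A.1) $F$ is continuous and $F(s)=2^{-1}+fs+O(s^2)$ as $s\to0$, where $f>0$.

(A.2) $V_n$ is nonsingular for large $n$. Only such sample sizes are considered.

(A.3) $d_n\to0$.

(T.1) $\sup_{y>0}y\,\mathrm P\{|U|>y\}<\infty$.

(T.2) $E|U|^\delta<\infty$ for some $\delta>0$.

Since the $x_j$ span $\mathbb R^p$, (A.3) implies $V_n^{-1}\to0$. The error $\hat\theta_n=\hat\beta_n-\beta$ minimizes the convex function

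$$L_n(\theta)=\sum_{j\le n}(|U_j-x_j'\theta|-|U_j|).$$

We measure it with

$$\chi(s)=\frac{|s|}{1+|s|},\qquad\phi(s)=|s|\chi(s),\qquad Q_n(\theta)=\sum_{j\le n}\phi(x_j'\theta),\qquad D(n,t)=\{\theta:Q_n(\theta)\le t\}.$$

If $\theta\in D(n,t)$ and $d_n\le d$, then

$$\max_{j\le n}|x_j'\theta|\le1+d^2t,\qquad|V_n\theta|^2\le t(2+d^2t).\tag{2.1}$$

Indeed, the maximum $M$ satisfies $M^2\le d^2|V_n\theta|^2\le d^2t(1+M)$. One can always take $d=1$.

**THEOREM 2.1.** *There are positive constants $K,c_*,d_*$, depending only on $p$ and $F$, such that the following hold for every design, every $m$ and every $t>0$.*

(a) *Under* (T.1), $\ \mathrm P\{\sup_{n\ge m}Q_m(\hat\theta_n)>t\}\le K/t$.

(b) *Under* (T.2), *if $\bar d_m\le d\le d_*$, the same probability is at most $K(1+d^2t)^{-c_*/d^2}$.*

**THEOREM 2.2.** *Assume either* (T.1), *or* (T.2) *and* (A.3). *If $\sigma_n\to0$, then $u'\hat\beta_n\to u'\beta$ a.s.*

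PROOF. By (2.1), $|u'\hat\theta_n|\le\sigma_m|V_m\hat\theta_n|\le\sigma_m(1+Q_m(\hat\theta_n))$. Theorem 2.1 gives $\sup_{n\ge m}|u'\hat\theta_n|\to0$ in probability, which is the claim. □

We begin the proof of Theorem 2.1 with some elementary facts. The function $\phi$ is even and convex, so $D(n,t)$ is a symmetric compact convex body. Both $\chi$ and $\phi^{1/2}$ are subadditive, so $(\sum_j\phi(s_j))^{1/2}$ satisfies the triangle inequality. For $\lambda\ge1$,

$$\lambda\phi(s)\le\phi(\lambda s)\le\lambda^2\phi(s),\qquad|r|\chi(s)\le\lambda\phi(r)+\lambda^{-1}\phi(s).\tag{2.2}$$

The last inequality follows from $\lambda|r|\chi(s)\le\max(\phi(\lambda r),\phi(s))$.

Let $G(s)=E[|U-s|-|U|]$. Then $G'=2F-1$, and (A.1) gives $c\chi\le|G'|\le C\chi$ and $c\phi\le G\le C\phi$. Using $\phi(r)\le2\phi(r+s)+2\phi(s)$ and the convexity of $G$, we can fix $c_1,C_1>0$ such that

$$G(r+s)-G(s)\ge c_1\phi(r)-C_1\phi(s),\qquad G(r+s)-G(s)\ge-C_1|r|\chi(s).\tag{2.3}$$

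The next lemma collects the empirical process bounds that we need.

**LEMMA 2.1.** *Let $h_j(y,\alpha)$, $j\le N$, be Borel functions of $y$, indexed by $\alpha$ in a countable subset of $\mathbb R^k$. Suppose that for each $j$ and $y$ there are five affine functions of $\alpha$ such that $h_j(y,\cdot)$ is affine wherever their signs are constant. Suppose also that $|h_j(y,\alpha)|\le\bar h_j(y)\le b$ and $\sum_jE\bar h_j(U_j)^2\le v$. Let*

$$Z=\sup_\alpha\Big|\sum_j\big(h_j(U_j,\alpha)-Eh_j(U_j,\alpha)\big)\Big|.$$

*Then, with $C$ depending only on $k$,*

$$EZ^2\le Cv,\qquad\mathrm P\{Z\ge EZ+x\}\le C\exp\Big(-\frac{x}{Cb}\log\Big(1+\frac{xb}v\Big)\Big),\quad x>0 .$$

*In particular, $\mathrm P\{Z>C(\sqrt{vy}+by)\}\le Ce^{-y}$ for $y\ge1$.*

PROOF. The position of $h_j(y_j,\alpha)$ relative to a given threshold is determined by the signs of a bounded number of affine functions of $\alpha$. Hence $r$ coordinates show at most $(Cr)^k$ patterns, which is less than $2^r$ for large $r$. So the vectors $(h_j(y_j,\alpha))_j$ form a set of bounded pseudodimension, and the first bound is that of Pollard (1990), Corollary 4.10 and Section 7. The second is Theorem 1.4 of Talagrand (1996), valid for any countable uniformly bounded class. The last follows from $\log(1+z)\ge\min(z,1)/2$. □

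Put $\tilde L_n=L_n-EL_n$, $\gamma=c_1/8$ and

$$Z(N,t)=\sup\big\{|\tilde L_n(\zeta+\xi)-\tilde L_n(\zeta)|:\ n\le N,\ \zeta\in\mathbb R^p,\ \xi\in D(N,t)\big\}.$$

Note that the base point $\zeta$ is unrestricted.

**LEMMA 2.2.** *Under* (T.1), $\mathrm P\{Z(N,t)\ge\gamma t\}\le C/t$. *Under* (T.2), *if $d_N\le d\le d_*$ and $d_*$ is small enough, this probability is at most $C(1+d^2t)^{-c/d^2}$.*

PROOF. Let $b_j=\sup\{|x_j'\xi|:\xi\in D(N,t)\}$. Choose $\xi_1,\dots,\xi_p\in D(N,t)$ with maximal determinant. By Cramer's rule, each point of $D(N,t)$ has coordinates in $[-1,1]$ in this basis. Therefore $b_j\le\sum_i|x_j'\xi_i|$ and $\sum_{j\le N}\phi(b_j)\le p^2t$.

Let $k_j(y)=|y-x_j'\zeta-x_j'\xi|-|y-x_j'\zeta|$ and $h_j(y)=I_{j\le n}(k_j(y)-k_j(0))$. Then $|h_j(y)|\le2\min(|y|,b_j)$. By continuity we may restrict $\alpha=(\zeta,\xi,n)$ to a countable set, and Lemma 2.1 applies to $Z(N,t)$.

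We have $\mathrm P\{|U|>y\}\le Cy^{-\delta}$, with $\delta=1$ under (T.1) and some $\delta\in(0,1]$ under (T.2). Hence

$$E\min(|U|,b_j)^2\le C\phi(b_j)(1+b_j)^{1-\delta}.$$

Under (T.1) we can take $v=Ct$, and Chebyshev's inequality gives the claim.

Under (T.2), put $B=1+d^2t$. By (2.1) we can take $b=2B$ and $v=CtB^{1-\delta}$. Then $EZ(N,t)\le Ct(t^{-1}+d^2)^{1/2}\le\gamma t/2$, provided $d_*$ is small and $t$ exceeds a constant. Lemma 2.1 bounds the probability by $C\exp(-ctB^{-1}\log(1+cB^\delta))$. Treating $d^2t\le1$ and $d^2t>1$ separately, we see that

$$tB^{-1}\log(1+cB^\delta)\ge c'd^{-2}\log B .$$

Bounded values of $t$ are covered by enlarging $C$. □

Call a finite nonrandom family of pairs $(N',t')$ a *test*. Its *weight* is $\sum1/t'$. It is *passed* if $Z(N',t')<\gamma t'$ for all its pairs. In view of Lemma 2.2, we want a test of weight $O(1/t)$ whose passing forces $Q_m(\hat\theta_n)\le t$ for all $m\le n\le N$.

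The idea is as follows. Suppose that little information arrives after time $m$ in the directions of a subspace $H$. We cut time into blocks, in each of which one further direction is slow, and treat each block by induction. The other directions can disturb $H$ only through observations that are informative about $H$. A block with little such information can therefore be tested at a high level $t'$, which costs little weight.

**LEMMA 2.3.** *For $0\le q\le p$ and $A>0$ there is $K_q(A)$, depending also on $c_1$ and $C_1$, with the following property. Let $m\le N$ and $t>0$. Let $H$ be a subspace of codimension $q$, and let $w_j\ge0$, $m<j\le N$, satisfy*

$$\sum_{m<j\le N}\phi(w_j)\le At,\qquad|x_j'\xi|\le w_j\quad\text{for all }\xi\in H\cap D(m,t).\tag{2.4}$$

*Then there is a test of weight at most $K_q(A)/t$, with all $N'\ge m$, such that whenever it is passed, every minimizer $\theta$ of $L_n$, $m\le n\le N$, satisfies*

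$$Q_m(\theta)\le t,\qquad\sum_{m<j\le n}w_j\chi(x_j'\theta)\le(A+2)t.\tag{2.5}$$

PROOF. Put

$$\epsilon=\min\Big(\frac14,\frac{c_1}{16C_1}\Big),\qquad\kappa=\frac\epsilon{36},\qquad a=\frac\kappa4,\qquad W(l,n)=\sum_{l<j\le n}\phi(w_j).$$

We use induction on $q$.

*Step 1.* For a given $q$, it suffices to treat $A=a$, with $t$ in place of $(A+2)t$ in (2.5).

To see this, let $m_0=m$, and let $m_{i+1}$ be the first $n\le N$ with $W(m_i,n)>at$. This cuts $[m,N]$ into at most $A/a+1$ intervals $[m_i,m_{i+1}-1]$, the last one ending at $N$. On each of them (2.4) holds with $A=a$. Take the union of their tests. For $n$ in the $i$-th interval we get $Q_m(\theta)\le Q_{m_i}(\theta)\le t$. By (2.2), the terms $m<j\le m_i$ contribute at most $At+t$ to the sum in (2.5). The other terms contribute at most $t$.

From now on $A=a$.

*Step 2.* Suppose that $Z(N,t)<\gamma t$, and that a minimizer of $L_n$ can be written as $\theta=\xi+\zeta$ with

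$$\xi\in H,\qquad Q_m(\zeta)\le\epsilon t,\qquad\sum_{m<j\le n}w_j\chi(x_j'\zeta)\le\epsilon t.\tag{2.6}$$

We claim that $Q_m(\xi)<t/4$. Otherwise, choose $s\in(0,1]$ with $Q_m(s\xi)=t/4$. By (2.4), $|sx_j'\xi|\le w_j$ for $m<j\le N$, so $s\xi\in D(N,t)$. By convexity and the minimality of $\theta$, we have $L_n(\zeta+s\xi)\le L_n(\zeta)$. On the other hand, apply the first inequality of (2.3) for $j\le m$ and the second for $j>m$. This gives

$$EL_n(\zeta+s\xi)-EL_n(\zeta)\ge c_1t/4-2C_1\epsilon t\ge\gamma t,$$

which contradicts $Z(N,t)<\gamma t$.

It follows that $Q_m(\theta)^{1/2}\le(t/4)^{1/2}+(\epsilon t)^{1/2}\le t^{1/2}$. Also, $|x_j'\xi|\le w_j$ gives $\sum_{m<j\le n}w_j\chi(x_j'\theta)\le at+\epsilon t\le t$.

If $q=0$, then (2.6) holds with $\zeta=0$, and the lemma follows. For $q\ge1$ it remains to find a test that guarantees (2.6).

*Step 3.* We define times $n_k$ and levels $t_k=\lambda_kt_0$, starting from $n_0=m$, $t_0=\kappa t$ and $\lambda_0=1$. Write $D_k=D(n_k,t_k)$. Let $n_{k+1}$ be the first $n\in(n_k,N]$ for which at least one of the following holds:

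$$\text{(i)}\quad\lambda_kW(n_k,n)>t_0;\qquad\qquad\text{(ii)}\quad D(n,2t_k)\subset\tfrac12D_k+H.$$

If there is no such $n$, stop. Put $W_k=W(n_k,n_{k+1})$. If (i) holds at $n_{k+1}$, set $\lambda_{k+1}=t_0/(4W_k)$. Otherwise set $\lambda_{k+1}=2\lambda_k$. Then

$$\lambda_k\ge1,\qquad\lambda_{k+1}W_k\le2t_0,\qquad D_{k+1}\subset\tfrac12D_k+H,\qquad\sum_k\lambda_k^{-1}\le4.\tag{2.7}$$

The first property holds because $\sum_kW_k\le t_0/4$, and the second is immediate. For the third, when (i) holds we have $t_{k+1}\le t_k/4$, so $D_{k+1}\subset\frac12D_k$ by (2.2). Otherwise it is (ii). The fourth follows by summing $\lambda_{k+1}^{-1}\le(2\lambda_k)^{-1}+4W_k/t_0$.

Since $15\kappa\le1$, (2.2) and (2.4) give

$$\xi\in H,\quad Q_m(\xi)\le15t_k\quad\Longrightarrow\quad|x_j'\xi|\le\lambda_kw_j,\quad m<j\le N.\tag{2.8}$$

Let $N_k=n_{k+1}-1$, or $N_k=N$ for the last block. Then $\lambda_kW(n_k,N_k)\le t_0$, and there is

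$$\eta_k\in D(N_k,2t_k)\setminus\big(\tfrac12D_k+H\big).$$

If $N_k>n_k$, both facts hold because (i) and (ii) fail at $N_k$. If $N_k=n_k$, take a point of $D_k$ that maximizes a nonzero linear form vanishing on $H$.

The subspace $H_k=H+\mathbb R\eta_k$ has codimension $q-1$. Suppose that $\xi\in H$ and $\xi+s\eta_k\in D_k$. Then $|s|<2$, by the choice of $\eta_k$. So $Q_m(\xi)\le(1+\sqrt8)^2t_k\le15t_k$, and (2.8) gives

$$|x_j'(\xi+s\eta_k)|\le w_j^{(k)}:=\lambda_kw_j+2|x_j'\eta_k|,\qquad n_k<j\le N_k .$$

Over this range of $j$ we have $\sum\phi(\lambda_kw_j)\le\lambda_k^2W(n_k,N_k)\le t_k$ and $\sum\phi(2x_j'\eta_k)\le8t_k$. Hence $\sum\phi(w_j^{(k)})\le15t_k$.

We may therefore apply the induction hypothesis to $(n_k,N_k,t_k,H_k,w^{(k)})$ with $A=15$. Take the union of the resulting tests and add the pair $(N,t)$. By (2.7), the weight is at most $(1+4K_{q-1}(15)/\kappa)/t$. If this test is passed, every minimizer $\theta$ of $L_n$, $n_k\le n\le N_k$, satisfies

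$$\theta\in D_k,\qquad\sum_{n_k<j\le n}w_j\chi(x_j'\theta)\le17t_k/\lambda_k=17t_0.\tag{2.9}$$

*Step 4.* We deduce (2.6) from (2.9). Put $\rho_i=2^{i-k}$ for $0\le i\le k$. By (2.7) there are $\zeta_i\in\rho_iD_i\cap(\theta+H)$, with $\zeta_k=\theta$. Let $\zeta=\zeta_0$. Then $\theta-\zeta\in H$ and $Q_m(\zeta)\le t_0\le\epsilon t$.

Both $\zeta_i/\rho_i$ and $\zeta/\rho_i$ belong to $D(m,t_i)$, and their difference lies in $H$. By (2.8), $|x_j'(\zeta_i-\zeta)|\le\rho_i\lambda_iw_j$. Consequently

$$w_j\chi(x_j'\zeta)\le w_j\chi(x_j'\zeta_i)+\max(1,\rho_i\lambda_i)\,\phi(w_j).\tag{2.10}$$

Take $i=k$ and sum over $n_k<j\le n$. By (2.9), the result is at most $18t_0$.

For $1\le i\le k$, sum (2.10) over $n_{i-1}<j\le n_i$. Use $Q_{n_i}(\zeta_i)\le\rho_it_i$, inequality (2.2) with $\lambda=1+\rho_i^{1/2}\lambda_i$, and $\lambda_iW_{i-1}\le2t_0$. The result is at most

$$(1+\rho_i^{1/2}\lambda_i)W_{i-1}+\rho_i^{1/2}t_0+(1+\rho_i\lambda_i)W_{i-1}\le2W_{i-1}+5\rho_i^{1/2}t_0 .$$

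These bounds add up to at most $t_0/2+5t_0/(1-2^{-1/2})\le18t_0$. The sum in (2.6) is therefore at most $36t_0=\epsilon t$. □

PROOF OF THEOREM 2.1. Apply Lemma 2.3 with $H=\{0\}$ and $w=0$. We get a test of weight at most $K_0/t$, with $K_0\ge1$ independent of $N$, whose passing implies $\max_{m\le n\le N}Q_m(\hat\theta_n)\le t$. Under (T.1), Lemma 2.2 shows that it fails with probability at most $CK_0/t$. Letting $N\to\infty$ gives (a).

For (b), write the bound in Lemma 2.2 as $C\omega(t)^2$, where $\omega(t)=(1+d^2t)^{-c/d^2}$. If $d_*^2\le c$, Bernoulli's inequality gives $\omega(t)\le1/(ct)$. Each level $t'$ in the test is at least $t/K_0$. For $t\ge1$, the test thus fails with probability at most

$$C\omega(t/K_0)\sum\frac1{ct'}\le C'(1+d^2t)^{-c/(K_0d^2)} .$$

The case $t<1$ is covered by enlarging $K$. □

## 3. The uniform and the strong Bahadur-Kiefer representation of LAD regression estimators

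The main result of this section holds for every design.

**THEOREM 3.1.** *Assume* (T.2). *There is $K$, depending only on $p$ and $F$, such that for every $m$, every $u\ne0$ and $1\le t\le\bar d_m^{-2}$,*

$$\mathrm P\Big\{\sup_{n\ge m}|u'R_n|>K\sigma_m\bar d_m^{1/2}t^{3/4}\Big\}\le Ke^{-t}.$$

Put $\ell_n=\log\log\sigma_n^{-2}$. The following is the regression form of Kolmogorov's condition for the LIL.

(A.4) $d_n\to0$ and $d_n^2\ell_n\to0$.

**THEOREM 3.2.** *Assume* (T.2) *and* (A.4), *and let $\tau_n=\sigma_n\bar d_n^{1/2}$. Then, with probability one,*

$$u'R_n=O\big(\tau_n(\log\log\tau_n^{-1})^{3/4}\big)\tag{3.1}$$

*and*

$$\limsup_{n\to\infty}\frac{\pm2f\,u'(\hat\beta_n-\beta)}{(2\sigma_n^2\ell_n)^{1/2}}=1.\tag{3.2}$$

**THEOREM 3.3.** *Assume* (T.2) *and* (A.3), *and let $B$ be a standard Brownian motion. Then, as $m\to\infty$,*

$$\frac{2f}{\sigma_m}\sup_{n\ge m}|u'(\hat\beta_n-\beta)|\xrightarrow{d}\sup_{0\le s\le1}|B(s)| .$$

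Thus the intervals $u'\hat\beta_n\pm z\sigma_m/(2f)$ cover $u'\beta$ for all $n\ge m$ with limiting probability $\mathrm P\{\sup_{s\le1}|B(s)|\le z\}$. A consistent estimator can be substituted for $f$, and any stopping rule with values in $[m,\infty)$ can be used.

If $p=1$ and $x_j=1$, then (3.1) reads $O(n^{-3/4}(\log\log n)^{3/4})$, which is the exact order (Kiefer (1967)). If $p=1$ and $x_j=j^{-1/2}$, then $\sigma_n^2=d_n^2\sim1/\log n$. Here (A.4) holds, and $\ell_n\sim\log\log\log n$.

Next, let $x_j'=(1,\exp(j/\sqrt{\log(j+1)}))$. Then $d_n^2$ is of order $(\log n)^{-1/2}$, and $V_n$ grows faster than any power of $n$. Neither strong theorem of Arcones (1998) applies. For the intercept, $\sigma_n^2\sim1/n$, so (A.4) holds and (3.2) has the normalization $(2n^{-1}\log\log n)^{1/2}$.

For the proofs, define $g_n\in l_2$ by $g_{n,j}=u'V_n^{-2}x_jI_{j\le n}$. Write $\|\cdot\|$ for the norm of $l_2$. For $l\le n$,

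$$\langle g_l,g_n\rangle=\sigma_n^2,\qquad\|g_l-g_n\|^2=\sigma_l^2-\sigma_n^2,\qquad\|g_n\|_\infty\le\sigma_nd_n.\tag{3.3}$$

Any $p+1$ of the $x_j$ satisfy a nontrivial linear relation, and $F$ is continuous. So, with probability one, no $\theta$ satisfies $U_j=x_j'\theta$ for more than $p$ indices (cf. Arcones (1998), Lemma 2.1). The subgradient condition at $\hat\theta_n$ then gives

$$\Big|\sum_jg_{n,j}\operatorname{sign}(U_j-x_j'\hat\theta_n)\Big|\le p\sigma_nd_n .$$

Put $\psi_j(s)=2fs+\operatorname{sign}(U_j-s)-\operatorname{sign}(U_j)$. Since $u'\theta=\sum_jg_{n,j}x_j'\theta$, we obtain

$$\Big|u'R_n-\sum_jg_{n,j}\psi_j(x_j'\hat\theta_n)\Big|\le p\sigma_nd_n.\tag{3.4}$$

**LEMMA 3.1.** *Let $d_l\le d$, $z\in\mathbb R^l$, $\rho>0$ and $y\ge1$. With probability at least $1-Ce^{-y}$,*

$$\sup_{|V_l\theta|\le\rho}\Big|\sum_{j\le l}z_j\psi_j(x_j'\theta)\Big|\le C\big(\|z\|d\rho^2+\|z\|(d\rho y)^{1/2}+\|z\|_\infty y\big).$$

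PROOF. There are at most $p$ ties, so restricting to rational $\theta$ changes the supremum by at most $2p\|z\|_\infty$. By (A.1), $|E\psi_j(s)|\le Cs^2$ and $\mathrm P\{|U|\le|s|\}\le C|s|$ for all $s$. Since $|x_j'\theta|\le d\rho$, the mean of the sum is at most

$$Cd\rho\sum_j|z_j||x_j'\theta|\le C\|z\|d\rho^2$$

in absolute value. For the centered sum, apply Lemma 2.1 to $z_j(\operatorname{sign}(U_j-x_j'\theta)-\operatorname{sign}(U_j))$. The envelope is $2|z_j|I_{|U_j|\le d\rho}$, so we can take $b=2\|z\|_\infty$ and $v=C\|z\|^2d\rho$. □

PROOF OF THEOREM 3.1. Scale $u$ so that $\sigma_m=1$, and put $d=\bar d_m$. By enlarging $K$, we may assume that $t$ is so large that $c_*t\ge16$ and $d\le t^{-1/2}\le d_*$.

Let $\epsilon_i=2^{-i}e^{-t}$ for $i\ge0$. For $n\ge m$, let $n(i)$ be the least $l\ge m$ such that $\lceil\sigma_l^2/\epsilon_i\rceil=\lceil\sigma_n^2/\epsilon_i\rceil$. As $n$ varies, $n(i)$ takes at most $2^{i+1}e^t$ values. Moreover, $n(i)$ determines $n(i-1)$, and $n(i-1)\le n(i)\le n$. By (3.3), $g_{n(i)}=g_n$ for large $i$. Hence

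$$g_n=\sum_{i\ge0}z^{(i)},\qquad z^{(0)}=g_{n(0)},\qquad z^{(i)}=g_{n(i)}-g_{n(i-1)} .$$

The vector $z^{(i)}$ is supported on $[1,n(i)]$ and is determined by $n(i)$. By (3.3), $\|z^{(0)}\|\le1$ and $\|z^{(0)}\|_\infty\le d$. For $i\ge1$,

$$\|z^{(i)}\|^2\le2\epsilon_i,\qquad\|z^{(i)}\|_\infty\le\min(2d,\|z^{(i)}\|)\le(2d\|z^{(i)}\|)^{1/2}.$$

Let $M_i=e^{2/c_*}2^{i/8}$. Since $d^2t\le1$, concavity of the logarithm gives

$$(1+d^2tM_i)^{-c_*/d^2}\le(1+M_i)^{-c_*t}\le4^{-i}e^{-2t}.$$

Apply Theorem 2.1(b) starting from each possible value of $n(i)$. Outside an event of probability $Ce^{-t}$, we have $Q_{n(i)}(\hat\theta_n)\le M_it$ for all $n\ge m$ and all $i$. By (2.1), this implies

$$|V_{n(i)}\hat\theta_n|\le\rho_i:=2M_it^{1/2}.$$

Now apply Lemma 3.1 to each possible pair $(n(i),z^{(i)})$, with $\rho=\rho_i$ and $y=2t+2i$. The exceptional probabilities add up to at most $Ce^{-t}$. Off these events, for all $n\ge m$, the term $i=0$ contributes at most $C(dt+d^{1/2}t^{3/4})$ to the sum in (3.4). The term $i\ge1$ contributes at most

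$$C\Big(\epsilon_i^{1/2}2^{i/4}dt+\epsilon_i^{1/2}2^{i/16}d^{1/2}t^{1/4}(t+i)^{1/2}+\epsilon_i^{1/4}d^{1/2}(t+i)\Big).$$

The sum of these over $i\ge1$ is at most $Cd^{1/2}$. Finally, $d\le dt\le d^{1/2}t^{3/4}$, and (3.4) gives the result. □

It remains to study the linear term $T_n=\sum_jg_{n,j}\operatorname{sign}(U_j)$. The signs are Rademacher variables, so by (3.3) $T_n-T_l$ is sub-Gaussian with variance $|\sigma_l^2-\sigma_n^2|$. The chaining bound (van der Vaart and Wellner (1996), Theorem 2.2.4) gives, for $\eta,x>0$,

$$\mathrm P\Big\{\sup\{|T_n-T_l|:n\ge l,\ \sigma_l^2-\sigma_n^2\le\eta\}>x\eta^{1/2}\Big\}\le Ce^{-cx^2}.\tag{3.5}$$

Also, $V_{n-1}^2\ge(1-d_n^2)V_n^2$, so

$$(1-d_n^2)\sigma_{n-1}^2\le\sigma_n^2\le\sigma_{n-1}^2.\tag{3.6}$$

The next lemma is related to the results of Lai and Wei (1982). We give a proof under (A.4).

**LEMMA 3.2.** *Under* (A.4), $\limsup_n\pm T_n/(2\sigma_n^2\ell_n)^{1/2}=1$ *a.s.*

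PROOF. By symmetry we consider only the plus sign. For $\lambda>1$, let $n_k$ be the first $n$ with $\sigma_n^2\le\lambda^{-k}$. By (3.6), $\sigma_{n_k}^2\sim\lambda^{-k}$ and $\ell_{n_k}\sim\log k$.

By Hoeffding's inequality and the Borel-Cantelli lemma, $|T_{n_k}|\le\lambda(2\lambda^{-k}\log k)^{1/2}$ eventually. By (3.5), eventually

$$\max_{n_k\le n<n_{k+1}}|T_n-T_{n_k}|\le C\big((\lambda-1)\lambda^{-k}\log k\big)^{1/2}.$$

Letting $\lambda\downarrow1$ shows that $\limsup|T_n|/(2\sigma_n^2\ell_n)^{1/2}\le1$.

For the lower bound, fix a large $\lambda$ and a small $\eta>0$. By (3.3), the vectors

$$e_k=\frac{g_{n_k}-g_{n_{k+1}}}{\|g_{n_k}-g_{n_{k+1}}\|}$$

are orthonormal for large $k$. By (A.4), $\|e_k\|_\infty=o((\log k)^{-1/2})$.

If $n_k\ge l$, the restriction of $e_k$ to $[1,l]$ belongs to the $p$-dimensional space $\{(x_j'\xi\,I_{j\le l})_j:\xi\in\mathbb R^p\}$. It is therefore the orthogonal projection of $e_k$ onto that space. By Bessel's inequality, the squared norms of these restrictions add up to at most $p$. So we can choose $k_1<k_2<\cdots$, with gaps at most $p\eta^{-2}+1$, such that the restriction of $e_{k_i}$ to $[1,n_{k_{i-1}+1}]$ has norm at most $\eta$. Note that $\log k_i\sim\log i$.

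Write $\sum_je_{k_i,j}\operatorname{sign}(U_j)=A_i+B_i$, where $A_i$ is the sum over $j\le n_{k_{i-1}+1}$. By Hoeffding's inequality, $|A_i|\le2\eta(2\log i)^{1/2}$ eventually. The $B_i$ are independent, with variances $s_i^2\in[1-\eta^2,1]$.

Kolmogorov's lower exponential bound (Ledoux and Talagrand (1991), Lemma 8.1) gives

$$\mathrm P\{B_i>y_i\}\ge\exp\big(-(1+o(1))y_i^2/(2s_i^2)\big)$$

whenever $y_i\to\infty$ and $y_i\|e_{k_i}\|_\infty\to0$. For $y_i=(1-2\eta)(2\log i)^{1/2}$, this is eventually at least $1/i$. Hence $B_i>y_i$ infinitely often, a.s. Applying the upper bound to $T_{n_{k+1}}$, we conclude that

$$\limsup_{k\to\infty}\frac{T_{n_k}}{(2\sigma_{n_k}^2\ell_{n_k})^{1/2}}\ge(1-4\eta)(1-\lambda^{-1})^{1/2}-\lambda^{-1/2}.$$

Let $\eta\to0$ and $\lambda\to\infty$. □

PROOF OF THEOREM 3.2. Since $\ell_n$ is nondecreasing, (A.4) implies $\bar d_n^2\ell_n\to0$. For large $n$,

$$\log\log\tau_n^{-1}\le1+\ell_n+\log\log\bar d_n^{-1}.\tag{3.7}$$

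Thus $\bar d_n^2\log\log\tau_n^{-1}\to0$.

Let $m_k$ be the first $n$ with $\tau_n\le e^{-k}$. For large $k$, Theorem 3.1 applies with $m=m_k$ and $t=2\log k$. By the Borel-Cantelli lemma, eventually

$$\sup_{n\ge m_k}|u'R_n|\le Ce^{-k}(\log k)^{3/4}.$$

For $m_k\le n<m_{k+1}$ we have $e^{-k-1}<\tau_n\le e^{-k}$, and (3.1) follows. By (3.7), the right side of (3.1) is $o(\sigma_n\ell_n^{1/2})$. Since $2fu'\hat\theta_n=T_n+u'R_n$, Lemma 3.2 gives (3.2). □

PROOF OF THEOREM 3.3. Theorem 3.1 with $t=\bar d_m^{-1/2}$ gives $\sup_{n\ge m}|u'R_n|/\sigma_m\to0$ in probability.

For $0<s\le1$, let $X_m(s)=T_n/\sigma_m$, where $n\ge m$ is the first index with $\sigma_n^2\le s\sigma_m^2$. By (3.6), this index satisfies $\sigma_n^2/\sigma_m^2\in[(1-\bar d_m^2)s,s]$. By (3.3) and the Lindeberg theorem, the finite dimensional distributions of $X_m$ converge to those of $B$. Asymptotic equicontinuity follows from (3.5), applied on each interval of a fine partition of $(0,1]$. Finally, (3.3) shows that $\sup_{n\ge m}|T_n|/\sigma_m=\sup_s|X_m(s)|$. □

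## 4. The necessity of the tail conditions

It is known that leverage points transmit the tails of the errors to the LAD estimator (He *et al.* (1990)). In the designs below, outliers at such points act on a different coefficient, infinitely often.

**THEOREM 4.1.** *Let $p\ge2$ and $u=(1,0,\dots,0)'$.*

(a) *If* (T.1) *fails, there is a design with $V_n^{-1}\to0$ for which every LAD estimator satisfies $\limsup_n|u'(\hat\beta_n-\beta)|=\infty$ a.s.*

(b) *If* (T.2) *fails, the same conclusion holds for a design that satisfies* (A.4).

Together with Theorem 2.2, this proves both equivalences stated in Section 1. Part (b) also shows that (T.2) cannot be weakened in Theorems 3.1–3.3 when $p\ge2$.

PROOF. For $l\ge1$, put $r_l=1$ in case (a) and $r_l=l$ in case (b). Replacing $U$ by $-U$ if necessary, we have

$$\limsup_{y\to\infty}y\,\mathrm P\{U>y\}^{r_l}=\infty\qquad\text{for every }l .$$

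The design is built in stages. For stage $l$, write $r=r_l$, and choose an integer $N\ge2l^6$ such that $N\,\mathrm P\{U>64N\}^r\ge2l^7$. Put

$$\eta=l^3/N,\qquad k_l=\lfloor N/l^6\rfloor,\qquad\lambda=4^{1/r}.$$

Let $J$ be the least multiple of $r$ with $\lambda^J\ge8N$. Then $\lambda^J<32N$.

Stage $l$ opens with one observation at each coordinate unit vector other than the second. It continues with $k_l$ rounds, whose points vanish beyond the second coordinate. A running value $z$, initially 1, is carried through all rounds of all stages. A round consists of $N$ *group* points $(\eta,z)$, followed by the *ramp* points $(0,z\lambda),\dots,(0,z\lambda^J)$. After the round, $z$ is replaced by $M=z\lambda^J$. The last $r$ ramp points of a round are called *critical*.

Since $k_lN\eta^2\le1$, we have $\sum x_{j,1}^2\le2l$ up to the end of stage $l$. Let $\Gamma_n$ be the sum of $x_{j,2}^2$ over the ramp points up to time $n$. During stage $l$,

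$$V_n^2\ge\operatorname{diag}(l-1,\Gamma_n,l-1,\dots,l-1),$$

so $V_n^{-1}\to0$.

In case (b), the last $l-1$ ramp values are all at least a quarter of the latest one, and the latest one is $\max_{j\le n}x_{j,2}$. Hence $d_n^2\le17/(l-1)$ for $l\ge2$. Also, $\sigma_n^2\ge1/\sum_{j\le n}x_{j,1}^2\ge1/(2l)$. So (A.4) holds.

Call a round of stage $l$ *bad* if all its critical errors exceed $64N$. Since $k_l\,\mathrm P\{U>64N\}^r\ge l$, the stage has a bad round with probability at least $1-e^{-l}$. Condition on the errors at all ramp points. Let $n$ be the end of the first bad round of the stage, and let $\theta$ minimize $L_n$.

We first bound $\theta_2$ from below. The critical points of this round have total second coordinate

$$\Sigma=\frac34\,\frac{M\lambda}{\lambda-1}\ge M .$$

The ratios between successive ramp values were at least $\lambda$ in the past, so the earlier ramp points have total second coordinate at most $\Sigma/3$. The group points of the present round have total $Nz\le M/8$. The running value grows by a factor of at least 8 in each round, so all group points together have total at most $M/7$.

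If $\theta_2<64N/M$, all critical residuals are positive. Increasing $\theta_2$ would then decrease $L_n$ at a rate of at least $\Sigma-\Sigma/3-M/7>0$. Therefore $\theta_2\ge64N/M$, and $z\theta_2\ge2$.

Suppose now that $\theta_1\ge-l$. Since $\eta l\le1$, the group points of the present round have $x_j'\theta\ge1$. Every earlier point with $x_{j,1}>0$ has $x_j'\theta\ge-lx_{j,1}$. The left partial derivative of $L_n$ in $\theta_1$ is therefore at least

$$\Delta=\eta\sum_{\text{present group}}(2I_{U_j<1}-1)+\sum_{\text{earlier }j}x_{j,1}(2I_{U_j<-lx_{j,1}}-1).$$

The errors that appear in $\Delta$ are independent of the ramp errors. Conditionally on the latter,

$$E\Delta\ge l^3(2F(1)-1)-Cl^2,\qquad\operatorname{Var}\Delta\le2l .$$

By (A.1), $F(1)>1/2$. So $\Delta>0$ with probability tending to one as $l\to\infty$, uniformly over the rounds. On this event, no minimizer can have $\theta_1\ge-l$.

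Thus, with probability tending to one, $u'\hat\theta_n<-l$ at some time $n$ in stage $l$. With probability one this happens for infinitely many $l$. □
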